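# SHARP LOWER BOUNDS FOR DECOMPOSITION IN A MARKOV CHAIN WITH MANY STATES

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper concerns the amount of computation that any decomposition method must spend on a Markov program. It is addressed to readers interested in linear programming, dynamic programming, or the complexity of optimization. The proofs use only elementary probability and information theory.

## SUMMARY

A Markov program has $n$ states and costs in $[0,1]$, and it is renewed with probability $1/H$ at each stage. Value iteration solves it within $\varepsilon\le 1/2$ in $K\le\lceil H\ln(1/\varepsilon)\rceil$ sweeps, that is, by solving $nK$ pricing subproblems. This count is compared with that of an arbitrary procedure that learns the program only through its subproblems. For large $K$, the following is proved.

- If $n/\ln n$ is large compared with $KH/\varepsilon$, every deterministic procedure needs $(1-o(1))nK$ subproblems in the worst case.
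- If $n$ is large compared with $KH^2/\varepsilon$, every randomized procedure needs $(\frac12-o(1))nK$. The constant $\frac12$ is attained when $H$ is large and there are no self-transitions.

It is also shown that $t$ rounds of arbitrary messages of polynomial length cannot guarantee an asymptotically smaller error than $t$ sweeps do, provided $n$ is large compared with $t^3\ln^2 n$.

## CONTENTS

1. Introduction
2. The Problem
3. Formulation as the Search for a Chain
4. Deterministic Procedures
5. Randomized Procedures
6. Computational Algorithm: Sweeps in Random Order
7. The Number of Rounds

References

## 1. INTRODUCTION

Dantzig and Wolfe [5] showed that a Markov decision problem can be solved without listing its alternatives. A master problem announces prices, and the subproblem of each state returns the transition distribution that is best at those prices. They proved that their procedure is finite, and remarked that the handling of the subproblems would probably affect its rate. The present paper asks for the best rate that any master can achieve.

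An inventory model illustrates the question. The states are stock levels. The distributions available at one level arise from many combinations of orders and selling prices, so that finding the best of them is itself a linear program. Value iteration passes through the levels repeatedly, using only the optimal value of each subproblem. A master has much more at its disposal. It can keep every column, evaluate policies exactly, choose prices designed to explore, and concentrate on the levels that appear to matter. It will be shown that, in the worst case and when the states are numerous enough, all this saves a deterministic procedure asymptotically nothing, and saves a randomized procedure at most a factor of two.

Much is known about particular masters. Ye [18] bounded the work of the simplex method and of policy iteration at a fixed discount, and polyhedral sets are treated in [1] and [19]. Lower bounds have been given for policy iteration by Fearnley [7], for policy mirror descent in [10], and for iterations obeying a span condition in [9] and [12]. Each of these restricts the algorithm. For example, a chain with one action per state is hard under a span condition, but is solved after one sweep by a master that evaluates policies. Chen and Wang [4] count the entries that must be read from an explicit table. Klein and Young [11] bound arbitrary decomposition methods for packing problems, and Eppstein [6] bounds nonadaptive relaxation for shortest paths. Nemirovski [13] and Bubeck et al. [3] bound the rounds needed for general convex minimization, with functions that do not arise from Markov programs. For arbitrary procedures on Markov programs, no lower bound exceeding order $n$ subproblems at fixed accuracy appears to have been published.

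Write $H$ for the horizon, $\varepsilon$ for the accuracy, and $K$ for the number of sweeps of value iteration, assumed large. The results are as follows.

- Deterministic procedures need $(1-o(1))nK$ subproblems when $n/\ln n\gg KH/\varepsilon$ (Sec. 4).
- Randomized procedures need $(\frac12-o(1))nK$ when $n\gg KH^2/\varepsilon$. This holds even when the polyhedra are given only by bounds on individual probabilities, as in [8] (Sec. 5).
- The second bound is attained when $H$ is large and there are no self-transitions (Sec. 6).
- The first $t$ rounds of value iteration cannot be accelerated by any messages of polynomial length when $n\gg t^3\ln^2 n$ (Sec. 7).

At fixed accuracy, the problem of [5] therefore requires at least order $n^{4/3}$ subproblems and order $n^{1/3}$ rounds.

Some restriction on the horizon is necessary, since a cutting-plane method [17] uses only $O(n^2\ln(nH/\varepsilon))$ subproblems. The restrictions stated here are not proved to be the weakest possible. For programs with self-transitions, the randomized constant is placed only between $\frac12$ and $1$.

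Several devices are borrowed. The adversary that builds a problem while answering questions comes from [14]. Random orders of relaxation were used for shortest paths by Bannister and Eppstein [2]. Section 7 combines pointer chasing, as studied in [15], with the families of nearly disjoint sets used in [16].

## 2. THE PROBLEM

The states are $0,\dots,n-1$, and $e_j$ is the distribution concentrated at $j$. Each state $i$ has a nonempty set $S_i$ of distributions and a cost function $c_i:S_i\to[0,1]$. Either $S_i$ is finite, or it is a polytope and $c_i$ is linear.

Let $0<\gamma<1$ and $H=1/(1-\gamma)$. When $p\in S_i$ is used, the next state has distribution
$$(1-\gamma)e_0+\gamma p. \tag{2.1}$$
These data form a *program of horizon $H$*. It has *no self-transitions* if no member of $S_i$ gives weight to $i$, for every $i$.

A choice of one distribution for each state determines a unique equilibrium, and hence an expected cost per stage. Let $g$ be the least such cost. This is a special case of the problem of [5]. It is also the discounted problem started from state $0$, with costs multiplied by $1-\gamma$.

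### Procedures

The *subproblem* for a state $i$ and prices $\pi\in\mathbb R^n$ returns a $p\in S_i$ minimizing
$$c_i(p)-\pi\cdot p, \tag{2.2}$$
together with $c_i(p)$. Ties are settled by a fixed rule, regarded as part of the program.

A *procedure* knows $n,\gamma,\varepsilon$, and learns everything else from subproblems. It may choose each state and each price vector in the light of all earlier answers. Its other computations are free.

A procedure *solves the program within $\varepsilon$* if it produces a distribution for each state and a number $G$ such that
$$\text{expected cost of the choice}\le G\le g+\varepsilon .$$
(A procedure that has its chosen columns and their costs can compute $G$ without further subproblems.) A randomized procedure must succeed with probability at least $2/3$ on every program of the class considered. Subproblems are counted in the worst case. The lower bounds below use only the number $G$.

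### Value Iteration

Define
$$(Tu)_i=\max_{p\in S_i}\{(1-\gamma)(1-c_i(p))+\gamma\,p\cdot u\}. \tag{2.3}$$
The map $T$ is a monotone contraction. Its fixed point $u^*$ lies in $[0,1]^n$, and $g=1-u_0^*$. Moreover $Tw\le w$ implies $u^*\le w$, and $Tw\ge w$ implies $u^*\ge w$. These standard facts apply equally when each $S_i$ is replaced by one of its members. Let $p_i^*$ attain the maximum in (2.3) at $u^*$.

To *update* state $i$ is to replace $u_i$ by $(Tu)_i$ and to record the maximizing distribution. This takes one subproblem, with $\pi=\gamma Hu$.

**Lemma 1.** *Start from $u=0$ and make any updates, singly or simultaneously. Then $u$ never decreases, and $u\le u^*$. An update of $i$ gives a new value $u_i'$ with*
$$u_i^*-u_i'\le\gamma\,p_i^*\cdot(u^*-u). \tag{2.4}$$
*Once every state has been updated, the recorded distributions have expected cost at most $1-u_0$.*

*Proof.* Monotonicity preserves the inequalities $u\le Tu$ and $u\le u^*$. Using $p_i^*$ in (2.3) gives (2.4). Since $u$ never decreases, the distribution $p$ recorded for $i$ continues to satisfy $u_i\le(1-\gamma)(1-c_i(p))+\gamma p\cdot u$. The fixed point for the recorded distributions is therefore at least $u$. ∎

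From now on $0<\varepsilon\le1/2$, and
$$K=\text{the least integer for which }\gamma^K\le\varepsilon. \tag{2.5}$$
By the lemma, $t$ sweeps solve any program within $\gamma^t$. In particular, $nK$ subproblems solve it within $\varepsilon$.

In Secs. 3–6 we take $0<\delta\le1/20$, and $C$ is a sufficiently large number depending only on $\delta$. It suffices to prove each theorem with an absolute multiple of $\delta$ in place of $\delta$.

The Azuma–Hoeffding inequality will be used in the following form. If $Y_1,\dots,Y_h\in[0,M]$, and each has conditional mean at least $y$ given its predecessors, then
$$\Pr\Big[\sum Y_s<h(y-\eta M)\Big]\le e^{-2\eta^2h}. \tag{2.6}$$

## 3. FORMULATION AS THE SEARCH FOR A CHAIN

The programs of Secs. 4 and 5 have a common form. Two *goal* states $z_0,z_0'$ lead to each other at cost $0$. All other costs are $1$. The $N=n-3$ states other than $0,z_0,z_0'$ form the *pool* $V$. State $0$ may move to any member of a set $U\subset V$. The distributions of the pool states are supported on $V\cup\{z_0\}$.

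A *chain* is a sequence of distinct pool states $z_1,z_2,\dots$ with $e_{z_{t-1}}\in S_{z_t}$. Given a chain, let $w=\gamma^t$ at $z_t$ for $t\ge0$, and let $w=0$ on the rest of the pool.

Each pool state will also have distributions spread over many states. These are preferred at most prices, and so they conceal the links of the chain. They are nevertheless of little use for reaching the goal.

**Lemma 2.** *If $z_t\in U$, then $g\le1-\gamma^{t+1}$. If $\beta\ge0$ and*
$$\gamma\,p\cdot w\le w_i+\beta/H\qquad(i\in V,\ p\in S_i), \tag{3.1}$$
*then $g\ge1-\beta-\max_{i\in U}w_i$.*

*Proof.* For the first assertion, follow the chain. For the second, put $w=1$ at $z_0'$ also. No distribution in any $S_i$ gives weight to state $0$, so $T$ may be restricted to the other states. There (3.1) gives $T(w+\beta)\le w+\beta$, whence $u^*\le w+\beta$. Finally, $u_0^*=\gamma\max_U u^*_i$. ∎

Put $k=\lfloor(1-\delta)K\rfloor$. For $K\ge C$ we have $k+1\le(1-\delta/2)(K-1)$. Since $\gamma^{K-1}>\varepsilon$,
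$$\gamma^{k+1}>\varepsilon^{1-\delta/2}\ge(1+\delta/3)\varepsilon. \tag{3.2}$$
Call a program *cheap* if $g\le1-\gamma^{k+1}$, and *dear* if $g\ge1-\delta\varepsilon/3$. By (3.2), a correct $G$ is below $1-\delta\varepsilon/3$ in the first case and not in the second. A procedure that solves programs within $\varepsilon$ must therefore distinguish cheap programs from dear ones.

## 4. DETERMINISTIC PROCEDURES

**Theorem 1.** *For every $\delta>0$ there is a $C$ with the following property. Suppose $\varepsilon\le 1/2$, $K\ge C$, and*
$$n\ge C\,KH(\ln n)/\varepsilon. \tag{4.1}$$
*Then every deterministic procedure that solves all $n$-state programs of horizon $H$ within $\varepsilon$ uses at least $(1-\delta)nK$ subproblems. This remains true for programs with finite sets $S_i$, costs $0$ and $1$, and no self-transitions.*

*Proof.* Put
$$m=\lfloor\delta n\rfloor,\qquad a=\lceil 9H(\log_2n)/(\delta\varepsilon)\rceil .$$
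By (4.1) we may assume $akn\le m^2$, and hence $ak\le m$. Fix $U\subset V$ with $|U|=m$, and let $W=V\setminus U$. Suppose that a procedure never uses more than $Q$ subproblems, where
$$Q<(k-1)(n-3-k-4m). \tag{4.2}$$

We answer its questions while building the sets $S_i$, $i\in V$, as ordered lists, initially empty. Ties go to the earliest member of a list. The last state of the chain built so far is called the *front*; at first it is $z_0$. Certain pairs $(i,j)$ will be *barred*, meaning that $e_j$ may not later be added to $S_i$ as a link.

### The Iterative Step

Subproblems outside the pool have fixed answers. Given $i\in V$ and $\pi$, proceed as follows.

(1) Let $A$ consist of $a$ states of highest price in $W$, omitting $i$ and the states of the chain. Append the uniform distribution on $A$ to $S_i$. Return the earliest member of $S_i$ maximizing $\pi\cdot p$.

(2) Bar $(i,j)$ for each $j\in A$, and also for $j$ equal to the front.

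(3) Call $s\in W$ a *candidate* if it is not in the chain and the pair $(s,\text{front})$ is not barred. If only $2m$ candidates remain, extend the chain.

To extend the chain, call a candidate $s$ *light* if fewer than $m$ pairs $(i,s)$ are barred. At most $aQ/m\le m$ candidates fail to be light, so at least $m$ are light. Choose a light candidate $s$ whose addition to the chain least increases
$$\Phi=\sum_A2^{|A\cap\text{chain}|},$$
where the sum is over all sets produced so far in (1). Append $e_{\text{front}}$ to $S_s$, and make $s$ the front.

### Consistency and Termination

Every answer remains correct after later additions to $S_i$. A later set $A'$ is chosen from among states that were eligible when $A$ was chosen, so at the earlier prices it is no better than $A$. A later link $e_j$ has $(i,j)$ unbarred. At the earlier question, $j$ was therefore outside $A$ and had not yet joined the chain. Its price was then at most the least price in $A$.

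A new front has at least $|W|-k-m$ candidates, and each subproblem removes at most one. Each extension thus takes at least $n-3-k-4m$ subproblems. By (4.2), the chain has length $t\le k-2$ when the questions end.

Now extend the chain once more by the same rule. Give each pool state whose list is still empty a uniform distribution on $a$ other states of $W$ outside the chain. Call the resulting program $\mathcal D$.

Each new set $A$ adds $1$ to $\Phi$. By averaging over the light candidates, each extension multiplies $\Phi$ by at most $1+a/m$. Hence
$$\Phi\le Q(1+a/m)^k\le eQ\le n^3 .$$
Every $A$ therefore contains at most $3\log_2n$ states of the chain, and its uniform distribution satisfies $p\cdot w\le\delta\varepsilon/(3H)$. The links satisfy $\gamma p\cdot w=w_i$. The chain avoids $U$, so Lemma 2 with $\beta=\delta\varepsilon/3$ shows that $\mathcal D$ is dear.

Since $z_{t+1}$ was light, there is an $i\in U$ for which $(i,z_{t+1})$ is not barred. Appending $e_{z_{t+1}}$ to $S_i$ gives a second program with the same answers. It has $g\le1-\gamma^{t+3}$, and so is cheap. The procedure fails on one of the two programs. The right side of (4.2) is at least $(1-7\delta)nK$, which completes the proof. ∎

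## 5. RANDOMIZED PROCEDURES

Against a randomized procedure the program must be fixed in advance. Links can then be found by trial. The chain will therefore be placed among many other links of the same appearance.

**Theorem 2.** *For every $\delta>0$ there is a $C$ with the following property. Suppose $\varepsilon\le1/2$, $K\ge C$, and*
$$n\ge C\,KH^2/\varepsilon. \tag{5.1}$$
*Then every randomized procedure that solves all $n$-state programs of horizon $H$ within $\varepsilon$ uses at least $(\frac12-\delta)nK$ subproblems. This remains true for programs with costs $0$ and $1$ and no self-transitions, in which each $S_i$ is defined by upper bounds on individual probabilities.*

The proof occupies this section. Suppose that a procedure never uses more than $Q\le(\frac12-8\delta)nK$ subproblems.

### The Programs

Put
$$a=\lceil6H^2/(\delta\varepsilon)\rceil,\qquad \lambda=\lceil1+\log_2(6/\delta)\rceil,\qquad k'=\lambda K .$$
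Then $\gamma^{k'}\le\delta\varepsilon/6$. By (5.1), the ratio $ak/N$ can be made as small as desired by increasing $C$.

Fix $z_1\in V$, and fix $U\subset V\setminus\{z_1\}$ of size $\lfloor\delta N/k'\rfloor$. Let $S_0$ consist of all distributions on $U$, and let $S_{z_1}=\{e_{z_0}\}$. Choose a permutation $f$ of $V$ uniformly at random. For each other pool state $i$, let $S_i$ consist of the distributions on $V\setminus\{i\}$ satisfying
$$p_j\le1/a\quad\text{for all }j\ne f(i). \tag{5.2}$$
The chain is given by $z_{t+1}=f^{-1}(z_t)$, and it ends just before $z_1$ would recur.

For a distribution satisfying (5.2) we have $p\cdot w\le w_{f(i)}+H/a$, and also $\gamma w_{f(i)}\le w_i$. Thus (3.1) holds with $\beta=\delta\varepsilon/6$. Consider the events
$$E_-:\ \text{no } z_t \text{ with } t\le k' \text{ lies in } U,$$
$$E_+:\ \text{some } z_t \text{ with } (1-\delta)k<t\le k \text{ lies in } U .$$
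By Lemma 2 the program is dear on $E_-$ and cheap on $E_+$.

Let $\mu=(k-\lfloor(1-\delta)k\rfloor)|U|/N$, so that $\delta^2/(4\lambda)\le\mu\le\delta$. The length of the chain is uniform on $1,\dots,N$. Given the length, the states after $z_1$ form a uniform sample without replacement. Hence
$$\Pr[E_-]\ge1-\delta,\qquad \Pr[E_+]\ge(1-k/N)(1-e^{-\mu})\ge(1-\delta)\mu. \tag{5.3}$$

### The Examination of the Permutation

The subproblem for (5.2) is solved by filling the coordinates to their bounds in order of decreasing price, with ties settled by index. Only the first $a$ coordinates can be used. The answer is therefore determined by at most $a$ *tests* of the form "is $f(i)=j$?", all with the same $i$.

Regard $i$ as a row and $j$ as a column. A pair is *matched* when a test or a disclosure (described below) has shown that $f(i)=j$. It is *excluded* when its test has failed. It is *open* when its row and column are unmatched and it is not excluded. Only open pairs need be tested. Let $r$ be the number of matched pairs. Given the history, including the random choices of the procedure, $f$ is uniform among the permutations consistent with it.

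**Lemma 3.** *Let $(i,j)$ be open, with $x$ excluded pairs in row $i$ and $y$ in column $j$. If $N-r-x-y>0$, the conditional probability that $f(i)=j$ is at most $1/(N-r-x-y)$.*

*Proof.* Take a consistent $f$ with $f(i)=j$. There are at least $N-r-x-y$ unmatched rows $i'$, counting $i$ itself, for which neither $(i',j)$ nor $(i,f(i'))$ is excluded. Exchanging $f(i)$ and $f(i')$ gives a consistent permutation. From the result one recovers $i'$, as the preimage of $j$, and then $f$. All the results are thus distinct. ∎

Let the *depth* $D$ be the largest $t$ for which the matched pairs exhibit $z_1,\dots,z_t$. Put $D=\infty$ if they exhibit the whole cycle through $z_1$. The column $z_D$ is the *front*. A *stage* is a period during which the front does not change.

Put $m=\lfloor\delta N\rfloor$ and $M=N-4m$. After each test made for the procedure, we make the following additional disclosures, in order.

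(1) If an unmatched row $i$ has $m$ excluded pairs, test $(i,\text{front})$ if that pair is open. Then disclose $f(i)$.

(2) If an unmatched column other than the front has $m$ excluded pairs, disclose its preimage.

(3) If $M$ tests in the front column have failed during the current stage, disclose the preimage of the front.

When the procedure stops, we disclose the preimage of the front once more. The examination is *abandoned* as soon as $D>k$ or $r=r_0$. Here $r_0=\lceil\theta N\rceil$, and the small constant $\theta$ will be chosen before $C$. We may assume $k\le r_0$ and $r_0+k\le m$.

Lemma 3 now gives the following bounds on the probability that an open pair belongs to $f$, whenever it is tested or the front is disclosed:
$$\frac1{N-3m}\ \text{ outside the front column};\qquad \frac1{N-3m-s}\le\frac1m\ \text{ in the front column}. \tag{5.4}$$
Here $s\le M$ is the number of failed tests in the front column during the current stage.

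**Lemma 4.** *For every $\zeta>0$, the constants $\theta$ and $C$ can be chosen, depending only on $\delta$ and $\zeta$, so that with probability at least $1-\zeta$ the examination is not abandoned and ends with $D\le(1-\delta)k$.*

*Proof.* There are at most $k$ stages. We make three estimates.

(a) *Few pairs are matched.* The procedure causes at most $aQ$ tests. Rules (1) and (2) are each applied at most $aQ/m$ times, because the exclusions that invoke them all come from those tests. By (5.4), the expected number of successful tests outside the front column is at most $aQ/m$. At most $k$ matches occur in the front column. Therefore
$$\mathbb E\,r\le3aQ/m+k\le7ak/\delta .$$
The probability that $r$ reaches $r_0$ is at most $7ak/(\delta r_0)$.

(b) *Links found in advance help little.* Apart from closed cycles, the matched pairs form disjoint paths, each ending in an unmatched row. For an unmatched row $i$, let $\ell_i$ be the number of matched pairs on its path, truncated at $k$. For the one row whose path contains the front, put $\ell_i=k$ instead. Matching $i$ to the front increases $D$ by $1+\ell_i$ whenever $\ell_i<k$. Call $\ell_i$ the *skip* of that stage.

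At the start of a stage $\sum_i\ell_i\le r_0+k$. Each match outside the front column raises at most one $\ell_i$, by at most $k$. During a stage each row has at most one opportunity to be matched to the front, either by a test or by the disclosure that ends the stage. By (5.4), that opportunity succeeds with conditional probability at most $1/m$. The expected total skip is consequently at most
$$\frac{k(r_0+k)+kr_0}{m}\le\frac{3kr_0}{m}.$$
The total skip reaches $\delta k$ with probability at most $3r_0/(\delta m)$.

(c) *Stages are long.* Let $Y_j$ be the number of tests in the front column during stage $j$, if that stage ends with a successful test. Otherwise, including the case that the stage never begins, let $Y_j=M$. Given the history before the stage, (5.4) yields, for $0\le s<M$,
$$\Pr[Y_j>s]\ge\prod_{l=0}^{s-1}\Big(1-\frac1{M-l}\Big)=1-\frac sM .$$
The conditional mean of $Y_j$ is thus at least $M/2$. Put $h=\lceil(1-3\delta)k\rceil$. By (2.6), except with probability $e^{-2\delta^2h}$,
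$$Y_1+\dots+Y_h\ge(\tfrac12-\delta)hM\ge(\tfrac12-6\delta)nK. \tag{5.5}$$

A subproblem tests the front column at most once in each stage that it overlaps. Counting also rule (1), there are at most
$$Q+k+aQ/m\le(\tfrac12-7\delta)nK$$
tests in the front column. So when (5.5) holds, fewer than $h$ stages are completed before the final disclosure.

Choose $\theta$ so that the probability in (b) is below $\zeta/3$. Then choose $C$ so that the probabilities in (a) and (c) are also below $\zeta/3$. Outside the three exceptional events, $r<r_0$ and $D\le1+h+\delta k\le(1-\delta)k$ throughout. ∎

### Completion of the Proof

Consider a history that ends as in Lemma 4. Because of the final disclosure, every unmatched row and column has at most $m$ excluded pairs. We claim that for $D<t\le k$ and $i\in U$,
$$\Pr[z_t=i\mid\text{history}]\le\frac1{N-3m}. \tag{5.6}$$

The probability is zero if $i$ lies on a closed cycle of matched pairs or is one of $z_1,\dots,z_D$. Otherwise, follow the matched pairs from $i$ to an unmatched row $i'$, in $l$ steps, say. The event $z_t=i$ requires that $t-l>D$ and $f(i')=z_{t-l-1}$. Disclose the chain as far as $z_{t-l-1}$. This adds at most $k$ matches and no exclusions. The pair $(i',z_{t-l-1})$ is then either impossible or open, and Lemma 3 gives (5.6).

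Let $R$ be the event that the procedure reports $G<1-\delta\varepsilon/3$. On $E_-$ such a report is wrong, so $\Pr[R]\le\frac13+\delta$ by (5.3). When the examination is not abandoned, the history determines whether $R$ occurs. Summing (5.6) over $i\in U$ and $(1-\delta)k<t\le k$ gives
$$\Pr[R\cap E_+]\le\zeta+\Big(\frac13+\delta\Big)\frac{\mu}{1-3\delta}\le\zeta+0.46\,\mu .$$
On $E_+$, however, every correct report belongs to $R$. Hence
$$\Pr[R\cap E_+]\ge\tfrac23(1-\delta)\mu\ge0.63\,\mu .$$
The choice $\zeta=\delta^2/(40\lambda)\le\mu/10$ gives a contradiction, and Theorem 2 is proved. ∎

## 6. COMPUTATIONAL ALGORITHM: SWEEPS IN RANDOM ORDER

The constant $\frac12$ is attained by a method that uses no master program at all. Put $b=\lceil1/\delta\rceil$ and $L=\lceil(1+3\delta)K/b\rceil$. Starting from $u=0$, perform the following step $L$ times, with independent random choices.

### The Iterative Step

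(1) Choose an ordering of the states uniformly at random.

(2) Choose $B$ uniformly from $1,\dots,b$.

(3) Make $B$ sweeps, updating the states one at a time in the chosen order.

Give up if the total number of sweeps would exceed $(\frac12+\delta)(b+1)L$. Otherwise report the recorded distributions and $G=1-u_0$.

**Theorem 3.** *For every $\delta>0$ there is a $C$ with the following property. If $H\ge C$ and $\varepsilon\le1/2$, a randomized procedure solves within $\varepsilon$ every program of horizon $H$ with no self-transitions, using at most $(\frac12+\delta)nK$ subproblems.*

*Proof.* Since $\ln(1/\gamma)\le1/(H-1)$, we have
$$K\ge(H-1)\ln(1/\varepsilon). \tag{6.1}$$
Thus $K$ and $L$ are large, and the limit on the number of sweeps is $(\frac12+O(\delta))K$. By (2.6), applied to the variables $b-B$, the method gives up with probability at most $e^{-2\delta^2L}\le1/10$. We may now analyze it without the limit.

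Let $X_0=0,X_1,\dots$ be a Markov chain with transition distributions $p_i^*$, independent of the algorithm. Consecutive terms of $X$ are distinct. Read the list of updated states backward, and let $\tau$ be the largest number for which $X_0,\dots,X_{\tau-1}$ is a subsequence of it. Induction on the number of updates, using (2.4) and allowing any initial state, gives
$$u_0^*-u_0\le\mathbb E_X[\gamma^\tau]. \tag{6.2}$$

Fix $X$, and match it greedily against the reversed list, one iterative step at a time. On reaching a given step, let $\sigma_j$ be the number of sweeps in that step's order that would be needed to match the next $j$ terms of $X$. It equals one plus the number of consecutive pairs that occur in the wrong order. Each pair does so with probability $\frac12$, so $\mathbb E\,\sigma_j=1+(j-1)/2$. Since $B$ is independent of the order,
$$\Pr[B\ge\sigma_j]\ge\mathbb E\Big[1-\frac{\sigma_j-1}{b}\Big]=1-\frac{j-1}{2b}.$$
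Summing over $j=1,\dots,2b$ shows that the number of terms matched in this step, truncated at $2b$, has conditional mean at least $b$. Now $(1-\delta)Lb\ge(1+\delta)K$, so (2.6) gives
$$\Pr[\tau<(1+\delta)K]\le e^{-\delta^2L/2}\le e^{-\delta^3K/4}.$$
By (6.1), the last quantity is at most $(1-2^{-\delta})\varepsilon/10$ when $H\ge C$.

Average over $X$ and apply Markov's inequality. With probability at least $9/10$, the choices of the algorithm satisfy $\Pr_X[\tau<(1+\delta)K]\le(1-2^{-\delta})\varepsilon$. Then (6.2) gives
$$u_0^*-u_0\le\varepsilon^{1+\delta}+(1-2^{-\delta})\varepsilon\le\varepsilon .$$
By Lemma 1, the method succeeds with probability at least $4/5$. ∎

## 7. THE NUMBER OF ROUNDS

A master might hope to consult the states fewer times by sending many price vectors at once, or by asking for more than a column. The following model allows both.

Each state knows its own $S_i$ and $c_i$. In a *round*, the master broadcasts anything it wishes. All states then reply simultaneously with strings of prescribed lengths, computed in any way from their own data and the broadcasts so far. After the last round the master reports $G$. Randomization is allowed. Value iteration achieves accuracy $\gamma^t$ in $t$ rounds, with one column from each state in each round.

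**Theorem 4.** *Let $0<\delta<1$, $t\ge1$ and $B\ge2$. Put $d=\lceil\ln B/\ln(2t)\rceil+3$, and suppose*
$$n\ge17\,t^3d^2/\delta^2. \tag{7.1}$$
*Then no procedure with $t$ rounds, whose replies total at most $B$ bits, solves all $n$-state programs of horizon $H$ within $(1-\delta)\gamma^t$.*

*Proof.* Choose a prime $q$ with $2td/\delta<q\le4td/\delta$. Let $\mathcal P$ be the set of the $q^d$ polynomials of degree less than $d$ over $\mathbb F_q$. Each has a graph of $q$ points in $\mathbb F_q^2$, and two different graphs share fewer than $d$ points.

Choose functions $f_1,\dots,f_t:\mathcal P\to\mathcal P$ and $f_{t+1}:\mathcal P\to\{0,1\}$ independently and uniformly. Put $\phi_0=0$ and $\phi_s=f_s(\phi_{s-1})$.

The program has state $0$, two goal states as before, two trap states leading to each other, and $t$ layers, each a copy of $\mathbb F_q^2$. By (7.1) there is room for these. Any remaining states lead to a trap. Costs are $1$, except at the goal states and where stated otherwise.

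- In layer $1$, the states on the graph of $\phi_1$ have cost $0$ and lead to a goal. The others lead to a trap.
- In layer $s\ge2$, state $(x,y)$ may move to a trap. For each $\phi$ with $f_s(\phi)(x)=y$, it may also move uniformly to the graph of $\phi$ in layer $s-1$.
- State $0$ may move to a trap. For each $\phi$ with $f_{t+1}(\phi)=1$, it may also move uniformly to the graph of $\phi$ in layer $t$.

In layer $s$, the value $u^*$ equals $\gamma^{s-1}$ on the graph of $\phi_s$, and is at most $\gamma^{s-1}(s-1)d/q$ elsewhere. This follows by induction. A state on the graph can use $\phi_{s-1}$. A state off the graph can use only other polynomials, which put weight less than $d/q$ on the graph of $\phi_{s-1}$.

In the same way, $u_0^*=\gamma^t$ if $\phi_{t+1}=1$, while $u_0^*\le\gamma^t\,td/q<\delta\gamma^t/2$ if $\phi_{t+1}=0$. A correct $G$ therefore determines the bit $\phi_{t+1}$.

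Fix the random choices of the procedure. Merge the states of layer $s$ into one party holding $f_s$, and let state $0$ hold $f_{t+1}$. Let $\mathcal T_s$ consist of the replies in the first $s$ rounds, together with $\phi_0,\dots,\phi_s$. Each of these items depends on only one table once the preceding items are fixed. The tables are therefore independent given $\mathcal T_s$, and also given the replies alone.

Let $\Delta_s$ be the expected total variation distance from uniform of the law of $\phi_{s+1}$ given $\mathcal T_s$. Then $\Delta_0=0$. For $1\le s\le t$, let $\rho$ be the reply of party $s+1$ in round $s$. By the independence just noted, the law of $f_{s+1}$ given $\mathcal T_s$ is its law given $(\mathcal T_{s-1},\rho)$. Moreover, $\phi_s$ is independent of $\rho$ given $\mathcal T_{s-1}$.

Let $v(\phi)\in[0,1]$ be the distance from uniform of the law of $f_{s+1}(\phi)$ given $(\mathcal T_{s-1},\rho)$. Replacing $\phi_s$ by a uniform polynomial gives
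$$\Delta_s=\mathbb E\,v(\phi_s)\le\Delta_{s-1}+q^{-d}\sum_{\phi\in\mathcal P}\mathbb E\,v(\phi). \tag{7.2}$$

The pair $(\mathcal T_{s-1},\rho)$ carries at most $B$ bits of information about $f_{s+1}$. Indeed, its replies contain at most $B$ bits, and given those replies, $\phi_1,\dots,\phi_{s-1}$ are independent of $f_{s+1}$. The entries of $f_{s+1}$ are initially independent, so the amounts of information about the separate entries sum to at most $B$. By the inequalities of Pinsker and Jensen, the last term of (7.2) is at most $(B/q^d)^{1/2}$.

Since $q>8t$, the choice of $d$ gives $q^d\ge512\,t^3B$. Hence
$$\Delta_t\le t(B/q^d)^{1/2}<1/6 .$$
The master identifies $\phi_{t+1}$ with probability at most $\frac12+\Delta_t<\frac23$, which proves the theorem. ∎

In these programs an answer to (2.2) can be sent as the name of a polynomial, a goal, or a trap. The theorem therefore also covers procedures that solve polynomially many exact subproblems in each round.

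**Corollary.** *Consider Markov programs with $n$ states and costs in $[0,1]$, the horizon being unrestricted. To solve them within $1/2$, a deterministic procedure needs $\Omega(n^{3/2}/\sqrt{\ln n})$ subproblems, and a randomized procedure needs $\Omega(n^{4/3})$. For each fixed $c$, a procedure whose replies total at most $n^c$ bits needs $\Omega(n^{1/3})$ rounds.*

*Proof.* For $\varepsilon=1/2$ and large $H$, we have $K\sim H\ln2$. Take $H$ to be a small multiple of $\sqrt{n/\ln n}$ in Theorem 1, and a small multiple of $n^{1/3}$ in Theorem 2. In Theorem 4 take $t$ to be a small multiple of $n^{1/3}$, so that $d$ is bounded in terms of $c$. Then put $\gamma^t=2/3$ and $\delta=1/4$. ∎

## REFERENCES

1. Asadi, A., K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano, "Strongly Polynomial Time Complexity of Policy Iteration for $L_\infty$ Robust MDPs," arXiv:2601.23229, 2026.
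2. Bannister, M. J., and D. Eppstein, "Randomized Speedup of the Bellman-Ford Algorithm," *Proceedings of ANALCO*, 2012.
3. Bubeck, S., Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of Highly Parallel Non-Smooth Convex Optimization," *Advances in Neural Information Processing Systems*, 2019.
4. Chen, Y., and M. Wang, "Lower Bound on the Computational Complexity of Discounted Markov Decision Problems," arXiv:1705.07312, 2017.
5. Dantzig, G. B., and P. Wolfe, *Linear Programming in a Markov Chain*, The RAND Corporation, RM-2957-PR, April, 1962.
6. Eppstein, D., "Lower Bounds for Non-Adaptive Shortest Path Relaxation," *Proceedings of WADS*, 2023.
7. Fearnley, J., "Exponential Lower Bounds for Policy Iteration," *Proceedings of ICALP*, 2010.
8. Givan, R., S. Leach, and T. Dean, "Bounded-Parameter Markov Decision Processes," *Artificial Intelligence*, Vol. 122, 2000, pp. 71–109.
9. Goyal, V., and J. Grand-Clément, "A First-Order Approach to Accelerated Value Iteration," *Operations Research*, Vol. 71, No. 2, 2023.
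10. Johnson, E., C. Pike-Burke, and P. Rebeschini, "Optimal Convergence Rate for Exact Policy Mirror Descent in Discounted Markov Decision Processes," *Advances in Neural Information Processing Systems*, 2023.
11. Klein, P., and N. E. Young, "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms," *SIAM Journal on Computing*, Vol. 44, No. 4, 2015.
12. Lee, J., and E. K. Ryu, "Accelerating Value Iteration with Anchoring," *Advances in Neural Information Processing Systems*, 2023.
13. Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, Vol. 10, No. 4, 1994, pp. 451–463.
14. Nemirovski, A., and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. Nisan, N., and A. Wigderson, "Rounds in Communication Complexity Revisited," *SIAM Journal on Computing*, Vol. 22, No. 1, 1993, pp. 211–219.
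16. Nisan, N., and A. Wigderson, "Hardness vs. Randomness," *Journal of Computer and System Sciences*, Vol. 49, No. 2, 1994, pp. 149–167.
17. Vaidya, P. M., "A New Algorithm for Minimizing Convex Functions over Convex Sets," *Mathematical Programming*, Vol. 73, 1996, pp. 291–341.
18. Ye, Y., "The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate," *Mathematics of Operations Research*, Vol. 36, No. 4, 2011, pp. 593–603.
19. Zhong, H., and Y. Ye, "Linear Programming Representations and Strongly Polynomial Algorithms for Robust Markov Decision Processes," arXiv:2610.02131, 2026.
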